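# A spectral radius sets the worst-case accuracy of federated split learning with Lipschitz losses and feedback

Claude

*Autonomous unpublished manuscript*

Federated split learning with local losses trains each part of a network on its own objective. Its convergence theory assumes smooth losses, leaves the drift of the activations as an uncontrolled term, and omits the feedback created by knowledge distillation. Here we treat any number of modules with arbitrary feedback. The losses are nonnegative and Lipschitz, and the cluster updates are unbiased with bounded second moment. We collect the sensitivities of the losses to the modules in one matrix. A windowed variant of semi-asynchronous training reaches module-wise Goldstein stationarity at every accuracy above the spectral radius of this matrix, under arbitrary data-independent delays. No method can guarantee a better accuracy when the Goldstein radius is small and the spectral radius does not exceed the gradient bound. For fixed numbers of modules and meters, the gradient count is also optimal up to a constant among all randomized algorithms. This last statement holds in high dimension, for small accuracies bounded away from the threshold and polynomially related parameters.

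---

Li, Qin, Poor and Wang [1] train load forecasters on smart meters by splitting a network between the meters and edge servers. A small auxiliary model updates the feature extractor, so the edge server returns no gradient. A distillation term pulls the auxiliary forecast toward the main forecast. Their Theorem 2 bounds the accumulated squared gradients of both models under smoothness, bounded gradients and Robbins–Monro step sizes.

That theorem leaves four gaps. First, its bound for the main model contains the accumulated distance between the current and limiting activation distributions, which the assumptions do not control. Second, it treats the auxiliary loss as a function of the auxiliary model alone, although the teacher changes during training. Third, smoothness excludes ReLU networks and the pinball loss. Fourth, its bounds contain no measure of staleness.

The drift term goes back to Belilovsky et al. [2], who assume that it is summable. It reappears in later analyses of smooth local-loss split learning [3–5]. FSL-SAGE [6] obtains an end-to-end rate for smooth losses by downloading realigned auxiliary models, under a learnability assumption. Fang et al. [7] prove convergence to a neighborhood for peer-to-peer distillation under alignment conditions. For a single nonsmooth loss, Goldstein stationarity with radius $\delta$ and accuracy $\varepsilon$ [8] costs order $\delta^{-1}\varepsilon^{-3}$ gradients [9,10]. Nonsmooth nonconvex games have been studied through potential functions [11] and through Goldstein equilibria [12]. To our knowledge, none of these works determines the accuracy attainable under a general pattern of feedback.

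This paper asks how accurately coupled modules can be trained, and at what cost. The first answer depends on the cycles of the coupling graph, and the second on its simple paths. The main convergence theorem has no drift term and needs neither smoothness nor a delay bound.

## Results

### Overall framework

There are $J$ modules. Module $j$ owns parameters $x_j$, has a loss $f_j\ge0$ with initial value at most $\Delta$, and computes an update direction $V_j$. Every cluster of meters estimates $V_j$ without bias and with second moment at most $G^2$.

The *coupling matrix* $\Gamma$ records what backpropagation misses. For $i\ne j$, the entry $\Gamma_{ji}$ is a Lipschitz constant of $f_j$ in $x_i$. The entry $\Gamma_{jj}$ bounds the part of the slope of $f_j$ in $x_j$ that $V_j$ omits, such as a path through a detached teacher. Let $\rho$ be the spectral radius of $\Gamma$, and put

$$
\Pi(\varepsilon)=\max_{j_1,\dots,j_r\ \text{distinct}}\ \prod_{k=2}^{r}\frac{\Gamma_{j_kj_{k-1}}}{\varepsilon}. \tag{1}
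$$

The empty product is allowed, so $\Pi(\varepsilon)\ge1$.

Write $[y]_j$ for the vector with $y$ in block $j$ and zeros elsewhere. We measure accuracy by

$$
\mathcal R_\delta(x)=\max_j\ \operatorname{dist}\Big(0,\ \operatorname{conv}\{V_j(x+[y]_j):\|y\|\le\delta\}\Big). \tag{2}
$$

A small value means that all modules are nearly stationary at the same point. If $V_j$ is $L$-Lipschitz, then $\|V_j(x)\|\le\mathcal R_\delta(x)+L\delta$.

### Attainable accuracy

Theorem 1 gives $\mathbb E\,\mathcal R_\delta\le\varepsilon$ for every $\varepsilon>\rho$. It allows any data-independent arrival order, provided that no cluster holds more than half of the meters. For $0<\rho\le G$ and $\delta\le\Delta/(2\rho)$, Theorem 2 gives a smooth, noiseless instance with $\mathcal R_\delta\ge\rho$ everywhere. In this range, the worst-case limit is therefore exactly $\rho$, for every coupling matrix.

For modules arranged in a directed ring, this limit is the geometric mean of the couplings. For the two models of ref. [1], suppose that the basic loss is convex and 1-Lipschitz. Let $\gamma$ be the distillation weight. Let $\beta_e$ and $\beta_p$ be Lipschitz constants of the main forecast in the extractor and in the remaining parameters. Then one may take

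$$
\Gamma=\begin{pmatrix}\gamma\beta_e&\gamma\beta_p\\ \beta_e&0\end{pmatrix},\qquad
\rho=\tfrac12\Big(\gamma\beta_e+\sqrt{\gamma^2\beta_e^2+4\gamma\beta_e\beta_p}\Big). \tag{3}
$$

### Training cost

When $\varepsilon/\rho$ is bounded away from one, $\varepsilon\le G$ and $\delta\varepsilon\le\Delta$, our method uses on average

$$
O_J\!\left(\frac{G^2\Delta\,\Pi(\varepsilon)}{\delta\varepsilon^3}\right) \tag{4}
$$

gradient evaluations per meter. Theorem 3 shows that every randomized algorithm needs this order of evaluations in total. The lower bound requires large dimension, small $\varepsilon/G$ and $\delta\varepsilon/\Delta$, and that $\Delta\Pi(\varepsilon)/(\delta\varepsilon)$ be at most a fixed power of $G/\varepsilon$. In that regime, $\Pi(\varepsilon)$ is the factor by which coupling raises the cost over that of a single loss.

**Table 1 | Comparison of the convergence guarantees**

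| | Theorem 2 of ref. [1] | Theorem 1 below |
|---|---|---|
| Update | Stochastic gradient step | Windowed step with the same mixing rule |
| Losses | Smooth | Lipschitz |
| Criterion | Squared gradient of each model | Joint Goldstein residual (2) |
| Activation drift | Uncontrolled term | No such term |
| Feedback | Not modeled | Any matrix $\Gamma$ |
| Delays | Absent from the bound | Unbounded, data-independent |
| Optimality | Not addressed | In the ranges of Theorems 2 and 3 |

## Discussion

Drift and feedback affect training differently. Drift along an acyclic chain raises the cost but permits any accuracy. A cycle imposes a worst-case limit that more computation cannot remove. To approach that limit, the movement radii of the modules should form a vector that $\Gamma$ expands by little more than $\rho$.

The results have several limitations. They concern stationarity of each module for its own objective at the current values of the others, and do not give end-to-end stationarity. As in ref. [1], each cluster is assumed to be representative of the whole population. We prove no speedup in the number of meters. We also do not determine how fast the optimal cost grows as $\varepsilon$ decreases to $\rho$.

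## Methods

### Collaborative model training

Training proceeds in windows $k=0,\dots,T-1$. During window $k$, an anchor $x^k$ is fixed and each module searches for a descent direction in its unit ball. The parameters are radii $\delta_1,\dots,\delta_J\in(0,\delta]$, a window size $W\ge1$, and a threshold $\lambda$.

The search is an anchored form of the online-to-nonconvex conversion of Cutkosky et al. [9]. It uses random points on segments [8] and projected online gradient descent [13]. The choice of radii follows the small-gain idea from control theory [14]. Convergence to a neighborhood under imperfectly aligned objectives also appears in near-potential games [15].

### Semi-asynchronous model aggregation

Cluster $i$ contains a fraction $\tau_i$ of the $\mathcal K$ meters. Put $\omega_i=\tau_i/(1-\tau_i)$ and $\eta=1/(G\sqrt W)$. For each module $j$, the cloud holds a direction $v_j$ and cluster $i$ holds a copy $z_{ij}$. All directions are zero at the start of a window.

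1. For each $j$, cluster $i$ draws $s$ uniformly from $[0,1]$. On fresh data, it computes an estimate $g_j$ of $V_j(x^k+[s\delta_jz_{ij}]_j)$. It reports $g_j$ and the projection $\tilde z_j$ of $z_{ij}-\eta g_j$ onto the unit ball.
2. When the report arrives, the cloud applies the mixing rule of refs. [1,16] and returns the result:
$$
v_j\leftarrow(1-\tau_i)v_j+\tau_i\tilde z_j,\qquad z_{ij}\leftarrow v_j. \tag{5}
$$
3. Let report $t$ come from cluster $i_t$, with estimates $g_{j,t}$ computed from directions $z_{j,t}$. The window closes as soon as $\sum_t\omega_{i_t}\ge W$, and unfinished work is discarded. Put $\pi_t=\omega_{i_t}/\sum_{t'}\omega_{i_{t'}}$ and $\bar g_j=\sum_t\pi_tg_{j,t}$.
4. The cloud draws $t^*$ from $\pi$. If $\|\bar g_j\|>\lambda$, it sets $x_j^{k+1}=x_j^k+\delta_jz_{j,t^*}$. Otherwise it sets $x_j^{k+1}=x_j^k$.

The output $\hat x$ is uniform on $\{x^0,\dots,x^{T-1}\}$. Each module uses its own pass through the network. In the architecture of ref. [1], no pass returns a gradient from the edge server to a meter.

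### Convergence analysis

**Assumption 1.** (Coupling): The losses satisfy $f_j\ge0$ and $f_j(x^0)\le\Delta$. The fields $V_j$ are Borel measurable. There is a nonnegative matrix $\Gamma$ such that, for all $x$, $y$ and $i\ne j$,

$$
f_j(x+[y]_j)-f_j(x)\le\int_0^1\langle V_j(x+[sy]_j),y\rangle\,ds+\Gamma_{jj}\|y\|, \tag{6}
$$

$$
|f_j(x+[y]_i)-f_j(x)|\le\Gamma_{ji}\|y\|. \tag{7}
$$

**Assumption 2.** (Bounded gradient): Conditionally on the past and on the evaluation point $x$, each cluster's estimate satisfies $\mathbb E g_j=V_j(x)$ and $\mathbb E\|g_j\|^2\le G^2$.

**Assumption 3.** (Arrivals): Every $\tau_i\le1/2$. Reports keep arriving, in an order independent of the sampled data and of the algorithm's random choices.

**Theorem 1.** (Model convergence): Let Assumptions 1–3 hold. Let $\lambda_0>0$ satisfy $\sum_i\Gamma_{ji}\delta_i\le\lambda_0\delta_j$ for all $j$. Set

$$
\zeta=\frac{\Delta}{T\min_j\delta_j}+\frac{3G}{\sqrt W},\qquad \lambda=\lambda_0+\sqrt{J\zeta\lambda_0}.
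$$

Then

$$
\mathbb E\,\mathcal R_\delta(\hat x)\le\lambda_0+2\sqrt{J\zeta\lambda_0}+2J\zeta. \tag{8}
$$

Suitable radii exist for every $\lambda_0>\rho$. If $\rho<\varepsilon\le G$ and $\delta\varepsilon\le\Delta$, the parameters can be chosen so that $\mathbb E\,\mathcal R_\delta(\hat x)\le\varepsilon$ after at most

$$
C_J\,\mathcal K\Big(1-\frac{\rho}{\varepsilon}\Big)^{-(J+6)}\frac{G^2\Delta\,\Pi(\varepsilon)}{\delta\varepsilon^3} \tag{9}
$$

gradient evaluations, where $C_J$ depends only on $J$.

**Theorem 2.** (Exact accuracy limit): Let $\Gamma$ be any nonnegative matrix with $0<\rho\le G$, and let $\delta\le\Delta/(2\rho)$. Some noiseless instance with scalar modules and smooth losses satisfies Assumptions 1 and 2 and has $\mathcal R_\delta(x)\ge\rho$ for every $x$.

In the next theorem, a query submits any point and receives a stochastic direction for every module. It may also receive unbiased estimates of the loss values.

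**Theorem 3.** (Optimal cost): For all integers $J,q\ge1$, there is $c=c(J,q)>0$ with the following property. Let $\Gamma$ be any nonnegative $J\times J$ matrix, and suppose that

$$
\varepsilon\le cG,\qquad \delta\varepsilon\le c\Delta,\qquad \frac{\Delta\,\Pi(\varepsilon)}{\delta\varepsilon}\le\Big(\frac G\varepsilon\Big)^q. \tag{10}
$$

In sufficiently large dimension, every randomized algorithm making at most $cG^2\Delta\,\Pi(\varepsilon)/(\delta\varepsilon^3)$ queries has $\mathbb E\,\mathcal R_\delta(\hat x)>\varepsilon$ on some instance satisfying Assumptions 1 and 2.

With smooth losses and no staleness, ordinary gradient steps approach the same level, module by module. The following statement uses the weighted squared norms of ref. [1].

**Proposition 4.** (Ordinary gradient steps): Let Assumptions 1 and 2 hold, let every $\nabla f_j$ be $L$-Lipschitz, and let every $V_j$ be continuous. Choose $d\in(0,1]^J$ with $\Gamma d\le\lambda_0d$. Update $x_j^{t+1}=x_j^t-d_j\eta_tg_j^t$, with deterministic $\eta_t>0$ and estimates computed at $x^t$. Put $S=\sum_{t<T}\eta_t$. Then

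$$
\max_j\Big(\frac1S\sum_{t<T}\eta_t\,\mathbb E\|V_j(x^t)\|^2\Big)^{1/2}
\le\lambda_0+\Big(\frac{\Delta+\frac12JLG^2\sum_{t<T}\eta_t^2}{S\min_jd_j}\Big)^{1/2}. \tag{11}
$$

Under the Robbins–Monro conditions, the last term tends to zero.

The proofs are given in Supplementary Proofs 1–4.

### Knowledge distillation

In the notation of ref. [1], take $x_1=(\mathbf w_e,\mathbf w_a)$ and $x_2=(\mathbf w_p,\mathbf w_r)$. With averages over a finite dataset, let

$$
f_1=\mathbb E[\mu\ell(y,y_c)+\gamma\ell(y_s,y_c)],\qquad f_2=\mathbb E\,\ell(y,y_s).
$$

The fields are computed by backpropagation, with $y_s$ detached in $V_1$. Suppose that $\ell(u,v)=\ell_0(u-v)$, where $\ell_0\ge0$ is convex and 1-Lipschitz. The scalar pinball loss is an example.

We use the following result of Bolte and Pauwels [17]. For a composition of locally Lipschitz semialgebraic maps, such as a ReLU network, backpropagation with Clarke derivatives satisfies the chain rule almost everywhere along every absolutely continuous curve. Subgradients of a finite convex function have the same property.

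Along a segment in $x_2$, this gives (6) with $\Gamma_{22}=0$. Along a segment in $x_1$, the only omitted term passes through $y_s$, and it is at most $\gamma\beta_e$ per unit length. Condition (7) holds with $\Gamma_{12}=\gamma\beta_p$ and $\Gamma_{21}=\beta_e$. This proves (3). The matrix depends on which losses are associated with the fields, and any valid choice may be used.

The spectral limit also occurs within this architecture, up to a factor of two. Take the loss $\frac12\|u-v\|^2$, the label $0\in\mathbb R^3$, and scalar modules. Choose $a,b>0$ and $0<c\le1/4$ with $\gamma a=cb=:r$. Put $\psi=ax_1-bx_2$ and

$$
y_c=(\cos ax_1,\ \sin ax_1,\ 0),\qquad y_s=\big(\cos bx_2,\ \sin bx_2,\ \sqrt{1+2c\sin\psi}\big).
$$

Then $f_1=\mu/2+\gamma(3/2-\cos\psi+c\sin\psi)$ and $f_2=1+c\sin\psi$. The fields are $V_1=r\sin\psi$ and $V_2=-r\cos\psi$. Assumption 1 holds with $\Gamma_{11}=cr$, $\Gamma_{12}=\gamma b\sqrt{1+c^2}$, $\Gamma_{21}=ca$ and $\Gamma_{22}=0$. Hence $\rho\le r\big(c+(1+c^2)^{1/4}\big)<\sqrt2\,r$.

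Since $V_1^2+V_2^2=r^2$, we have $\max_j|V_j|>\rho/2$ everywhere. With a changing teacher, smoothness and bounded gradients therefore cannot keep both gradient sums in Theorem 2 of ref. [1] bounded.

## Supplementary Proofs

### Supplementary Proof 1: Theorem 1

Condition on the arrival order, so that the weights $\pi_t$ are deterministic. Assumption 3 gives $\tau_i\le\omega_i\le2\tau_i\le1$. Hence $1+\sum_i\omega_i\le3$ and $\sum_t\pi_t^2\le1/W$.

**Regret under arbitrary delays.** Fix a window and a module, and omit the module index from the directions and estimates. For a unit vector $u$, define

$$
P=\|v-u\|^2+\sum_i\omega_i\|z_i-u\|^2.
$$

Initially $P\le3$. Rule (5) replaces both $v$ and $z_i$ by $v^+=(v+\omega_i\tilde z)/(1+\omega_i)$. By convexity and nonexpansiveness of the projection,

$$
(1+\omega_i)\|v^+-u\|^2\le\|v-u\|^2+\omega_i\|z_i-\eta g-u\|^2.
$$

Report $t$ thus changes $P$ by at most $\omega_{i_t}\big(-2\eta\langle g_t,z_t-u\rangle+\eta^2\|g_t\|^2\big)$. This holds pathwise for every $u$. Sum over the window and choose $u$ with $\langle\bar g,u\rangle=-\|\bar g\|$:

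$$
\sum_t\pi_t\langle g_t,z_t\rangle\le-\|\bar g\|+\frac{3}{2\eta W}+\frac\eta2\sum_t\pi_t\|g_t\|^2. \tag{12}
$$

The last two terms have total expectation at most $2G/\sqrt W$.

**Descent in one window.** Put $h_t=\int_0^1\langle V_j(x^k+[s\delta_jz_t]_j),z_t\rangle\,ds$. The direction $z_t$ is determined by earlier reports. The randomness of report $t$ affects nothing before that report arrives. Hence $h_t-\langle g_t,z_t\rangle$ is a martingale difference with second moment at most $G^2$. Its $\pi$-weighted sum has expected absolute value at most $G/\sqrt W$. With (12), this gives

$$
\sum_t\pi_th_t\le-\|\bar g_j\|+e_j,\qquad e_j\ge0,\qquad \mathbb Ee_j\le3G/\sqrt W.
$$

Let $I_j$ be the indicator of $\|\bar g_j\|>\lambda$. Move block $j$ first using (6), and then the other blocks using (7). Averaging over $t^*$ and using $I_je_j\le e_j$ yields

$$
\mathbb Ef_j(x^{k+1})\le\mathbb Ef_j(x^k)-\delta_j\mathbb E\big[I_j\|\bar g_j\|\big]+\frac{3G\delta_j}{\sqrt W}+\sum_i\Gamma_{ji}\delta_i\,\mathbb EI_i. \tag{13}
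$$

**Closing the feedback loop.** Let $a_j$ and $c_j$ be the averages over the $T$ windows of $\mathbb EI_j$ and $\mathbb E(\|\bar g_j\|-\lambda)_+$. Let $a=\max_ja_j$. Sum (13), use $f_j\ge0$, and divide by $T\delta_j$:

$$
\lambda a_j+c_j\le\zeta+\lambda_0a.
$$

At an index with $a_j=a$, this gives $a\le\zeta/(\lambda-\lambda_0)$. Consequently $c_j\le\zeta\lambda/(\lambda-\lambda_0)$ for every $j$.

The $\pi$-average of $V_j$ over the evaluation points lies in the convex hull in (2). By the same martingale estimate, its expected distance from $\bar g_j$ is at most $G/\sqrt W$. Therefore

$$
\mathbb E\,\mathcal R_\delta(\hat x)\le\lambda+\frac{J\zeta\lambda}{\lambda-\lambda_0}+\frac{JG}{\sqrt W}.
$$

Substituting $\lambda$ proves (8).

**Choice of radii.** For $\lambda_0>\rho$, put $A=\Gamma/\lambda_0$ and $d=\sum_{k\ge0}A^k\mathbf 1$. Then $d\ge\mathbf 1$ and $\Gamma d\le\lambda_0d$. So the radii $\delta_j=\delta d_j/\|d\|_\infty$ are admissible.

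Now take $\lambda_0=(\varepsilon+\rho)/2$ and write $\kappa=1-\rho/\varepsilon$. Let $p(z)=\sum_lp_lz^l$ be the characteristic polynomial of $A$. Its roots have modulus at most $\rho/\lambda_0\le1-\kappa/2$. Thus $\sum_l|p_l|\le2^J$ and $|p(1)|\ge(\kappa/2)^J$. By the Cayley–Hamilton theorem,

$$
(I-A)^{-1}=\frac1{p(1)}\sum_{k<J}\Big(\sum_{l>k}p_l\Big)A^k.
$$

The product of the entries of $\Gamma$ around a cycle of length $l$ is at most a diagonal entry of $\Gamma^l$, and hence at most $\rho^l$. Deleting cycles from a walk therefore cannot decrease its product of entries of $A$. Every such product is at most $\Pi(\lambda_0)\le2^{J-1}\Pi(\varepsilon)$. Each entry of $A^k\mathbf 1$ is a sum of $J^k$ such products, so

$$
\|d\|_\infty\le C'_J\,\kappa^{-J}\Pi(\varepsilon).
$$

Choose

$$
T=\Big\lceil\frac{128J\Delta\|d\|_\infty}{\kappa^2\varepsilon\delta}\Big\rceil,\qquad W=\Big(\frac{384JG}{\kappa^2\varepsilon}\Big)^2.
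$$

Then $J\zeta\le\kappa^2\varepsilon/64$, so the right side of (8) is at most $\lambda_0+\kappa\varepsilon/2=\varepsilon$.

For each module and window, the completed reports use $\mathcal K\sum_t\tau_{i_t}\le\mathcal K(W+1)$ evaluations. At most $\mathcal K$ further evaluations are discarded. The total is at most $\mathcal KJT(W+2)$, which proves (9). ∎

### Supplementary Proof 2: Theorem 2

Let $\phi(t)=t+\Delta$ for $t\ge-\Delta/2$. Let $\phi'$ increase linearly from $0$ to $1$ on $[-3\Delta/2,-\Delta/2]$, and let $\phi=0$ to the left of that interval. For $x\in\mathbb R^J$, define

$$
z=(\Gamma-\rho I)x,\qquad f_j(x)=\phi(z_j),\qquad V_j(x)=\partial_jf_j(x)-\Gamma_{jj}.
$$

With $x^0=0$, Assumption 1 holds because $0\le\phi'\le1$. Since $\Gamma_{jj}\le\rho$, we have $V_j=-(\rho-\Gamma_{jj})\phi'(z_j)-\Gamma_{jj}\in[-\rho,0]$. Hence Assumption 2 holds with exact directions.

By the Perron–Frobenius theorem, some nonzero $w\ge0$ satisfies $w^\top\Gamma=\rho w^\top$. Thus $w^\top z=0$ for every $x$, and some $z_j$ is nonnegative. Changing $x_j$ by at most $\delta$ leaves $z_j\ge-\rho\delta\ge-\Delta/2$. On that whole interval $V_j=-\rho$, so $\mathcal R_\delta(x)\ge\rho$. ∎

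### Supplementary Proof 3: Theorem 3

We force the modules on a maximizing path to travel far, which raises the loss of the last module. That module must then discover a long sequence of hidden directions.

Hidden chains and random rotations are used as in Carmon et al. [18], and their random disclosure follows Arjevani et al. [19]. To keep the gradient bounded despite the large loss, we nest chains. Xia and Yuan [20] use fixed-depth nesting for function-value queries, and Liu [21] uses a staged construction for weakly convex losses. We prove the version needed here.

**Lemma 5.** (Nested chain): Let $q\ge0$ and $m\ge1$ be integers, and let $n=m^q$. There are $C^1$ functions $Q,D:\mathbb R^n\to\mathbb R$ and a constant $C_q\ge1$, depending only on $q$, with the following properties.

(a) $|Q|+|D|\le C_qn$, $|D|\le5$, $\|\nabla D\|\le C_q$, $\|\nabla Q\|_\infty\le C_q$ and $\|\nabla Q\|\le C_q\sqrt m$.

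(b) Let $0\le k<n$. On the set where $|v_l|<1$ for all $l>k$, the function $Q$ depends only on $v_1,\dots,v_k$, and $D$ depends only on $v_1,\dots,v_{k+1}$.

(c) If $|v_n|\le3$, there is an index $l$ with $|v_l|\le n+5$ such that $\partial_l(Q+D)\le-1$ on the cube $\{v':\|v'-v\|_\infty\le1\}$.

*Proof.* For $q=0$, take $Q=0$ and an odd $C^1$ function $D$ with $|D|\le5$, $|D'|\le1$ and $D'=-1$ on $[-4,4]$.

Suppose that $Q,D$ have been constructed on $\mathbb R^n$. Divide $v\in\mathbb R^{mn}$ into consecutive blocks $v^{(1)},\dots,v^{(m)}$, and let $z_b$ be the last coordinate of block $b$. Define

$$
s(z)=\sin^2\Big(\frac\pi2\min\Big\{1,\frac{(|z|-4)_+}{n}\Big\}\Big).
$$

This function is $C^1$ and satisfies $|s'|\le\pi\sqrt s/n$. Put $s_0=1$ and $s_b=s(z_b)$. For a function $F$ on $\mathbb R^n$, set

$$
\mathcal M[F](v)=\sum_{b=1}^mw_bF(v^{(b)}),\qquad w_b=s_{b-1}\prod_{c=b}^m(1-s_c).
$$

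The weights are nonnegative and sum to at most one. Differentiating the factors $F(v^{(b)})$ therefore contributes at most $\sup\|\nabla F\|$, in both the Euclidean and the maximum norm.

To differentiate the weights, write $F_b=F(v^{(b)})$ and $F_{m+1}=0$. Then $\mathcal M[F]=M_m$, where $M_0=F_1$ and $M_c=(1-s_c)M_{c-1}+s_cF_{c+1}$. It follows that

$$
|\partial M_m/\partial s_c|\le2\sup|F|\prod_{l>c}(1-s_l).
$$

Since $\sum_cs_c\prod_{l>c}(1-s_l)\le1$, the weights contribute a gradient of Euclidean norm at most $2\pi\sup|F|/n$. For $F=Q$ or $F=D$, this is at most $2\pi C_q$.

Let $r$ be an odd $C^1$ function with $0\le r'\le1$. Require $r'=1$ on $[2,n+6]$ and $r'=0$ on $[0,1]\cup[n+7,\infty)$. Put $A=1+\sup\|\nabla\mathcal M[Q+D]\|_\infty$, which is bounded in terms of $q$ alone. Define

$$
Q^+=\mathcal M[Q]-A\sum_{b=1}^mr(z_b),\qquad D^+=\mathcal M[D].
$$

The added sum has size at most $Am(n+6)$. Its gradient has maximum norm at most $A$ and Euclidean norm at most $A\sqrt m$. This proves (a).

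For (b), write $k=(b-1)n+k'$ with $0\le k'<n$. On the stated set, $s_c=r(z_c)=0$ for all $c\ge b$. Later blocks have zero weight, and the remaining weights depend only on $z_1,\dots,z_{b-1}$. Apply the induction hypothesis to block $b$ with $k'$.

For (c), let $b$ be the smallest index such that $|z_c|\le3$ for all $c\ge b$. If $b>1$ and $|z_{b-1}|\le n+5$, then $r'=1$ in that coordinate throughout the cube. By the choice of $A$, that coordinate has the required property.

Otherwise $b=1$ or $|z_{b-1}|>n+5$. Then $w_b=1$ throughout the cube, and all other weights vanish. Apply the induction hypothesis to block $b$. The added sum can only decrease the partial derivative. ∎

**The hard module.** Relabel a path attaining (1) as $1,\dots,r$, and put

$$
B=\frac\Delta2\,4^{-(r-1)}\Pi(\varepsilon),\qquad m=\Big\lfloor\Big(\frac{B}{16C_q\varepsilon\delta}\Big)^{1/q}\Big\rfloor,\qquad n=m^q.
$$

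For small $c$, condition (10) gives $1\le m\le G/\varepsilon$ and $n\ge2^{-q}B/(16C_q\varepsilon\delta)$.

Let $U\in\mathbb R^{d\times n}$ have orthonormal columns $u_1,\dots,u_n$. Let $\chi:[0,\infty)\to[0,1]$ be $C^1$, with $\chi=1$ on $[0,1]$, $\chi=0$ on $[2,\infty)$ and $|\chi'|\le2$. For a Bernoulli variable $\xi$ with mean $p$, define

$$
h(y;\xi)=\chi(\|y\|/R)\Big[C_qn+Q(U^\top y)+\frac\xi pD(U^\top y)\Big],\qquad h(y)=\mathbb Eh(y;\xi).
$$

For $R\ge n$, Lemma 5(a) gives $0\le h(y)\le2C_qn$ and

$$
\|\nabla h(y)\|\le\Lambda:=6C_q\sqrt m,\qquad \|\nabla h(y;\xi)\|\le C(\sqrt m+\xi/p).
$$

Here and below, $C$ and $C'$ depend only on $q$. Set

$$
R=(4\Lambda+4)(n+6),\qquad \Psi(y)=(2\Lambda+2)\big(\sqrt{R^2+\|y\|^2}-R\big).
$$

We claim that

$$
\|y\|\ge R-1\ \text{ or }\ |\langle u_n,y\rangle|\le3
\quad\Longrightarrow\quad
\operatorname{dist}\big(0,\operatorname{conv}\{\nabla(h+\Psi)(y'):\|y'-y\|\le1\}\big)\ge\tfrac12. \tag{14}
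$$

If $\|y\|\ge R-1$, the component of $\nabla\Psi(y')$ along $y/\|y\|$ is at least

$$
(2\Lambda+2)\frac{\|y\|-1}{\sqrt{R^2+(\|y\|+1)^2}}\ge\Lambda+1.
$$

This exceeds $\|\nabla h(y')\|$ by at least one. If $\|y\|<R-1$, then $\chi=1$ on the whole ball. Lemma 5(c) supplies a single index $l$ such that, throughout the ball,

$$
\langle\nabla(h+\Psi)(y'),u_l\rangle\le-1+(2\Lambda+2)(n+6)/R=-\tfrac12.
$$

Both bounds pass to convex combinations, which proves (14).

**The coupled instance.** Start at $x^0=0$. Modules outside the path have zero loss and zero direction. Modules $1,\dots,r-1$ are scalar, and $x_r\in\mathbb R^d$. Put $A_1=\Delta$ and $A_k=\Delta+\Gamma_{k,k-1}|x_{k-1}|$ for $k\ge2$. Define

$$
f_k=(A_k-4\varepsilon x_k)_+\quad(k<r),\qquad
f_r=8\varepsilon\delta\Big[\min\{1,A_r/B\}\,h(x_r/\delta)+\Psi(x_r/\delta)\Big].
$$

For $k<r$, take $V_k=-4\varepsilon$ where $f_k>0$, and $V_k=0$ elsewhere. Take $V_r=\nabla_{x_r}f_r$. Assumption 1 holds because $0\le8\varepsilon\delta h\le B$.

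The oracle is exact except in module $r$, where it replaces $h$ by $h(\cdot\,;\xi)$ with a fresh $\xi$. The second moment of each direction is at most $C'\varepsilon^2(m+1/p)$. Choose $p=2C'\varepsilon^2/G^2$. For small $c$, we have $p\le1$ and $C'\varepsilon^2m\le G^2/2$, so Assumption 2 holds.

Suppose that $\mathcal R_\delta(x)<4\varepsilon$. For each $k<r$, this forces $4\varepsilon(x_k+\delta)\ge A_k$. Since $4\varepsilon\delta\le\Delta/2$,

$$
A_{k+1}-\frac\Delta2\ge\frac{\Gamma_{k+1,k}}{4\varepsilon}\Big(A_k-\frac\Delta2\Big).
$$

Hence $A_r\ge B$. By (14), the point $y=x_r/\delta$ must then satisfy

$$
\|y\|<R-1\quad\text{and}\quad|\langle u_n,y\rangle|>3. \tag{15}
$$

**Hiding the directions.** Draw $U$ uniformly, and consider an algorithm with $N\le n/(8p)$ queries. Let $\xi_t$ be the coin for query $t$. Put $k_0=0$ and $k_t=\min\{n,\xi_1+\dots+\xi_t\}$.

Define a simulated run in which answer $t$ is computed with all columns of $U$ after column $k_t$ replaced by zero. Let $y_t$ be the value of $x_r/\delta$ at its $t$-th query, and let $y_{N+1}$ be the value at its output.

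Condition on the coins and on the algorithm's random seed. Then $y_t$ depends only on the first $k_{t-1}$ columns. Given those columns, each later column is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality,

$$
\Pr\big(\|y_t\|<2R,\ |\langle u_l,y_t\rangle|\ge1\big)\le\frac{4R^2}{d-n}\qquad(l>k_{t-1}).
$$

For large $d$, with probability at least $7/8$ none of these at most $n(N+1)$ events occurs. In that case the real and simulated runs agree, by induction on $t$. Indeed, answers at $\|y_t\|\ge2R$ do not involve $U$. At all other queries, Lemma 5(b) shows that the real and simulated sample losses coincide near $y_t$.

Markov's inequality gives $\Pr(k_N=n)\le Np/n\le1/8$. With probability at least $3/4$, the real output therefore violates (15). Hence $\mathbb E\,\mathcal R_\delta(\hat x)\ge3\varepsilon$ on average over $U$, and so also for some fixed $U$. Finally, $n/(8p)\ge cG^2\Delta\,\Pi(\varepsilon)/(\delta\varepsilon^3)$ for small $c=c(J,q)$. ∎

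### Supplementary Proof 4: Proposition 4

Letting $y\to0$ in (6) and (7) gives $\|\nabla_jf_j-V_j\|\le\Gamma_{jj}$ and $\|\nabla_if_j\|\le\Gamma_{ji}$ for $i\ne j$. Smoothness then yields

$$
\mathbb Ef_j(x^{t+1})\le\mathbb Ef_j(x^t)-d_j\eta_t\mathbb E\|V_j(x^t)\|^2+\eta_t\sum_i\Gamma_{ji}d_i\,\mathbb E\|V_i(x^t)\|+\tfrac12JLG^2\eta_t^2.
$$

Let $X$ be the left side of (11), and let $Y$ be the last term on its right side. Sum over $t$ at an index $j$ attaining $X$, and divide by $Sd_j$. The Cauchy–Schwarz inequality and $\Gamma d\le\lambda_0d$ give $X^2\le\lambda_0X+Y^2$. Hence $X\le\lambda_0+Y$. ∎

## References

1. Li, Y., Qin, D., Poor, H. V. & Wang, Y. Introducing edge intelligence to smart meters via federated split learning. *Nat. Commun.* https://doi.org/10.1038/s41467-024-53352-9 (2024).
2. Belilovsky, E., Eickenberg, M. & Oyallon, E. Decoupled greedy learning of CNNs. In *ICML* (2020).
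3. Han, D.-J., Bhatti, H. I., Lee, J. & Moon, J. Accelerating federated learning with split learning on locally generated losses. In *ICML Workshop on Federated Learning for User Privacy and Data Confidentiality* (2021).
4. Mu, Y. & Shen, C. Communication and storage efficient federated split learning. In *IEEE ICC* (2023).
5. Kou, Z., Chen, Z., Yang, J. & Shen, C. Lean clients, full accuracy: hybrid zeroth- and first-order split federated learning. arXiv:2601.09076.
6. Nair, S. et al. FSL-SAGE: accelerating federated split learning via smashed activation gradient estimation. In *ICML* (2025).
7. Fang, L. Q. et al. Convergence theory of knowledge distillation in asynchronous P2P gossip learning network. arXiv:2609.01952.
8. Zhang, J. et al. Complexity of finding stationary points of nonconvex nonsmooth functions. In *ICML* (2020).
9. Cutkosky, A., Mehta, H. & Orabona, F. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In *ICML* (2023).
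10. Kornowski, G. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780.
11. Xiao, Z. Potentiality-based smoothed randomized stochastic gradient schemes for solving nonconvex nonsmooth games under uncertainty. arXiv:2602.19325.
12. Goldstein equilibrium for two-player Lipschitz games: theory and certification. arXiv:2612.42792.
13. Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. In *ICML* (2003).
14. Dashkovskiy, S., Rüffer, B. S. & Wirth, F. R. An ISS small gain theorem for general networks. *Math. Control Signals Syst.* **19**, 93–122 (2007).
15. Candogan, O., Ozdaglar, A. & Parrilo, P. A. Dynamics in near-potential games. *Games Econ. Behav.* **82**, 66–90 (2013).
16. Xie, C., Koyejo, S. & Gupta, I. Asynchronous federated optimization. arXiv:1903.03934.
17. Bolte, J. & Pauwels, E. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.* **188**, 19–51 (2021).
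18. Carmon, Y., Duchi, J. C., Hinder, O. & Sidford, A. Lower bounds for finding stationary points I. *Math. Program.* **184**, 71–120 (2020).
19. Arjevani, Y. et al. Lower bounds for non-convex stochastic optimization. *Math. Program.* **199**, 165–214 (2023).
20. Xia, Y. & Yuan, X.-T. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.
21. Liu, K. Randomized parallel complexity of weakly convex optimization. arXiv:2611.07675.
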